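\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{lemmaA}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{\bf A direct construction of an optimal control for an age-structured model of mosquito plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give short, self-contained proofs of the results of Li, Ferreira and Ainseba on harvesting a linear age-structured mosquito population with bounded effort over a finite time. First, we reduce the model to one integral equation and solve it. Next, we construct an optimal control from the fixed point of a contraction and verify its optimality by an exact identity. Finally, the same identity shows that every optimal control obeys the switching rule where its population is positive, and can be modified elsewhere so as to obey it almost everywhere. The proofs use no compactness and no differentiation with respect to the control.
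\end{abstract}

\section{Introduction}
\noindent
Mosquitoes that carry malaria can evade treated nets and indoor spraying by changing the hour at which they bite. Li, Ferreira and Ainseba \cite{LFA} describe this by a density $p(a,t,x)$ depending on age $a$, time $t$ and biting hour $x$. On $Q=(0,a_\dagger)\times(0,T)\times(0,24)$, their model is
\begin{equation}\label{state}
\left\{\begin{array}{l}
Dp-\delta\Delta p+\mu(a)p=u(a,t,x)p,\\[2pt]
p(a,t,0)=p(a,t,24),\qquad \partial_xp(a,t,0)=\partial_xp(a,t,24),\\[2pt]
\displaystyle p(0,t,x)=\int_0^{a_\dagger}\beta(a)\int_{x-\eta}^{x+\eta}K(x,s)p(a,t,s)\,ds\,da,\\[8pt]
p(a,0,x)=p_0(a,x).
\end{array}\right.
\end{equation}
The constants $a_\dagger,T,\delta,\eta$ are positive and finite, $D$ is the derivative in the direction $(1,1,0)$, and $\Delta=\partial_x^2$. The kernel is $K(x,s)=(x-s)^2e^{-(x-s)^2}$ for $s\in(0,24)$, and zero for other $s$. Mortality and fertility are given by $\mu$ and $\beta$, and $-u$ is the rate of killing by insecticide.

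Fix $\varsigma_1,\varsigma_2\in L^\infty(Q)$ with $\varsigma_1\le\varsigma_2\le0$, and put
\[
U=\{u\in L^2(Q):\ \varsigma_1\le u\le\varsigma_2\ \text{a.e.}\}.
\]
With $p^u$ the solution of \eqref{state}, killing as many mosquitoes as possible amounts to the problem
\[
(OH)\qquad\text{minimize}\quad \Psi(u)=\int_Q u\,p^u\quad\text{over } u\in U.
\]
A minimizer together with its state is called an optimal pair.

The study of such problems goes back to Gurtin and Murphy \cite{GM} and Brokate \cite{Br}; models with diffusion are treated in \cite{AAL,An}. The proof in \cite{LFA} follows the method of Ani\c{t}a \cite{An}. It builds the state by two nested fixed point arguments and a truncation of $\mu$, and establishes a comparison principle. An optimal control is then extracted from a minimizing sequence by two weak limits and Mazur's theorem. The optimality conditions come from estimates on difference quotients of $u\mapsto p^u$. Compactness and differentiation are also the tools of the recent paper \cite{YWL}, which concerns a nonlinear model with a quadratic cost.

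Our argument combines known ideas in a different order. Inserting the switching rule into the adjoint equation gives a closed equation that does not involve the state. In harvesting theory this equation is obtained as a consequence of the necessary conditions; see \cite{AACM,An}. We solve it first and deduce existence from it. This is the verification method of dynamic programming. The closest precedent we know is the solution of finite-dimensional compartmental problems by Blanchini et al.\ \cite{BBC}; see also \cite{LB,Ra} for positive systems in discrete time. Lemma \ref{increment} is an exact increment formula of a classical kind, discussed in \cite{CPSA,PS}, and its use in Section 4 is a step of Howard's policy improvement \cite{Ho}. Integration along characteristics and Bielecki's weighted norms \cite{Bi} are standard, and both appear in \cite{LFA}. Our contribution is the resulting proof for \eqref{state}, in which one operator bound and one identity replace the limiting arguments listed above.

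The standing hypotheses are the following.
\begin{description}
\item[(J1)] $\mu\in L^1_{loc}([0,a_\dagger))$ and $\mu\ge0$.
\item[(J2)] $\beta\in L^\infty(0,a_\dagger)$ and $\beta\ge0$.
\item[(J3)] $p_0\in L^2((0,a_\dagger)\times(0,24))$ and $p_0\ge0$.
\end{description}
As in \cite{LFA}, the equations are understood along characteristics; the definition is given in Section 2. Under (J1)--(J3) we prove three theorems, numbered as in \cite{LFA}. The second is the main one.

\begin{theorem}\label{th1}
For each $u\in U$, system \eqref{state} has exactly one solution $p^u\in L^2(Q)$, and $p^u\ge0$.
\end{theorem}

\begin{theorem}\label{th2}
An optimal pair for $(OH)$ exists. Its control can be chosen independently of $p_0$, and equal at each point to $\varsigma_1$ or $\varsigma_2$.
\end{theorem}

\begin{theorem}\label{th3}
For every optimal pair $(u^*,p^*)$, the adjoint system
\begin{equation}\label{adjoint}
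\left\{\begin{array}{l}
\displaystyle Dq+\delta\Delta q-\mu(a)q+\beta(a)\int_{x-\eta}^{x+\eta}K(x,s)q(0,t,s)\,ds=-u^*(1+q),\\[8pt]
q(a,t,0)=q(a,t,24),\qquad \partial_xq(a,t,0)=\partial_xq(a,t,24),\\[2pt]
q(a_\dagger,t,x)=0,\qquad q(a,T,x)=0
\end{array}\right.
\end{equation}
has exactly one solution $q\in L^2(Q)$. Moreover:
\begin{enumerate}
\item[(a)] Almost everywhere on $\{p^*>0\}$,
\begin{equation}\label{rule}
u^*=\begin{cases}\varsigma_1&\text{where } q>-1,\\ \varsigma_2&\text{where } q<-1.\end{cases}
\end{equation}
\item[(b)] There is an admissible modification of $u^*$ on $\{p^*=0\}$, with the same state and cost, which together with its own adjoint state satisfies \eqref{rule} almost everywhere in $Q$.
\end{enumerate}
\end{theorem}

\begin{remark}
The statement of \cite[Theorem 1.3]{LFA} does not mention the set $\{p^*=0\}$. Its proof, however, derives \eqref{rule} where $p^*\ne0$ and allows $u^*$ to be changed elsewhere, as in (a) and (b). This qualification is necessary. If $p_0=0$, $\varsigma_1=-1$ and $\varsigma_2=0$, then $u^*=0$ is optimal and has $q=0$, so \eqref{rule} fails.
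\end{remark}

\begin{remark}
Local boundedness of $\mu$ is stated in \cite{LFA} on $(0,a_\dagger)$, but is used on $[0,a_\dagger)$; see \cite[(2.2)]{LFA}. Our (J1) is weaker than the latter condition. Integrability at $0$ is needed for any newborn to reach a positive age. The further assumption $\int_0^{a_\dagger}\mu=\infty$ of \cite{LFA} is allowed here but not required.
\end{remark}

Sections 2, 3 and 4 prove the three theorems in turn. The Appendix proves the form of Duhamel's formula that we use.

\section{Preliminaries}
\noindent
Let $\mathbb T=\mathbb R/24\mathbb Z$, $H=L^2(\mathbb T)$, $X=L^2(Q)$ and $Y=L^2(0,T;H)$. We view elements of $X$ as $H$-valued functions of $(a,t)$. Inner products $\langle\cdot,\cdot\rangle$ and adjoints always refer to the unweighted $L^2$ structure. An operator is called positive if it preserves nonnegativity.

A characteristic is a maximal segment $\{(a_0+s,t_0+s):0\le s\le\alpha\}$ in $[0,a_\dagger]\times[0,T]$. A \emph{solution} is an element of $X$ which, on almost every characteristic, is continuous with values in $H$, takes the prescribed end values, and satisfies the differential equation in distributions on $(0,\alpha)\times\mathbb T$. Its trace at $a=0$ is required to lie in $Y$. By the Appendix, solutions have the $L^2(H^1)\cap L^2_{loc}(H^2)$ regularity along characteristics used in \cite{LFA}, so the periodic conditions hold in the usual sense.

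For $0\le r\le a\le a_\dagger$, define operators on $H$ by
\[
E(a,r)=e^{-\int_r^a\mu}\,e^{(a-r)\delta\Delta},\qquad
(\mathcal K\varphi)(x)=\int_{x-\eta}^{x+\eta}K(x,s)\varphi(s)\,ds,
\]
with $e^{-\infty}=0$. Both are positive, self-adjoint and of norm at most $1$. Indeed, the heat semigroup is convolution with a periodized Gaussian, while $\mathcal K$ has a symmetric nonnegative kernel on $(0,24)^2$ and $\int_{\mathbb R}z^2e^{-z^2}dz<1$. Define positive operators $B:X\to Y$, $W:Y\to X$, $V:X\to X$ and a nonnegative function $h\in X$ by
\begin{align*}
(Bp)(t)&=\int_0^{a_\dagger}\beta(a)\mathcal Kp(a,t)\,da,\\
(Wb)(a,t)&=\mathbf 1_{\{a<t\}}E(a,0)b(t-a),\\
(Vf)(a,t)&=\int_0^{\min(a,t)}E(a,a-s)f(a-s,t-s)\,ds,\\
h(a,t)&=\mathbf 1_{\{a>t\}}E(a,a-t)p_0(a-t).
\end{align*}
For real $\lambda$, the norm $\|f\|_\lambda=\|e^{-\lambda t}f\|_{L^2}$ is equivalent to the usual one on $X$ and on $Y$. We use the same symbol for the induced operator norms. Finally, let $M=\|\varsigma_1\|_{L^\infty}$, so that $-M\le u\le0$ for $u\in U$.

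\begin{lemma}\label{green}
The function $g=(I-WB)^{-1}h$ is well defined and nonnegative, and the operator $G=(I-WB)^{-1}V$ is well defined and positive. For some $\lambda>0$,
\begin{equation}\label{bound}
M\|G\|_\lambda=M\|G^*\|_{-\lambda}\le\tfrac12 .
\end{equation}
For each $f\in X$, the unique solution of
\begin{equation}\label{linear}
Dp-\delta\Delta p+\mu p=f,\qquad p|_{a=0}=Bp,\qquad p|_{t=0}=p_0
\end{equation}
is $p=g+Gf$.
\end{lemma}

\begin{proof}
Fix $\lambda>\max\{2\|\beta\|_{L^2}^2,4M\}$. A delay of $s$ in time multiplies $\|\cdot\|_\lambda$ by at most $e^{-\lambda s}$. Minkowski's inequality, Fubini's theorem and the Cauchy--Schwarz inequality therefore give, respectively,
\[
\|V\|_\lambda\le\int_0^\infty e^{-\lambda s}ds=\frac1\lambda,\qquad
\|W\|_\lambda^2\le\int_0^\infty e^{-2\lambda a}da=\frac1{2\lambda},\qquad
\|B\|_\lambda\le\|\beta\|_{L^2}.
\]
Hence $\|WB\|_\lambda\le\frac12$, the inverse $(I-WB)^{-1}=\sum_{n\ge0}(WB)^n$ exists and is positive, and $\|G\|_\lambda\le2/\lambda$. The norms $\|\cdot\|_\lambda$ and $\|\cdot\|_{-\lambda}$ are dual to each other, so \eqref{bound} follows.

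By Duhamel's formula on each characteristic, \eqref{linear} is equivalent to $p=h+WBp+Vf$, that is, to $p=g+Gf$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $u$ be any measurable function with $|u|\le M$. By Lemma \ref{green}, system \eqref{state} is equivalent to
\begin{equation}\label{fixed}
p=g+G(up).
\end{equation}
By \eqref{bound}, the right side is a contraction in $p$, so there is exactly one solution $p^u$. If $u\ge0$, the contraction preserves nonnegativity, and thus $p^u\ge0$. If $u\in U$, then $e^{Mt}p^u$ solves \eqref{state} with $u$ replaced by $u+M\in[0,M]$, so again $p^u\ge0$.
\end{proof}

\section{Existence of an optimal control}
\noindent
The following identity compares the costs of two controls.

\begin{lemma}\label{increment}
Suppose that $v\in U$ and $q\in X$ satisfy $q=G^*\big(v(1+q)\big)$. Then
\begin{equation}\label{identity}
\Psi(u)-\Psi(v)=\int_Q(u-v)(1+q)\,p^u\qquad\text{for all } u\in U.
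\end{equation}
\end{lemma}

\begin{proof}
Taking the inner product of \eqref{fixed} with $v(1+q)$ gives
\[
\langle v(1+q),p^u\rangle=\langle v(1+q),g\rangle+\langle q,up^u\rangle.
\]
Therefore
\[
\Psi(u)=\langle u(1+q),p^u\rangle-\langle q,up^u\rangle
=\langle v(1+q),g\rangle+\langle(u-v)(1+q),p^u\rangle.
\]
The case $u=v$ shows that $\langle v(1+q),g\rangle=\Psi(v)$.
\end{proof}

Since $p^u\ge0$, it remains to find such a pair $(v,q)$ in which $v$ minimizes $u(1+q)$ pointwise.

\begin{proof}[Proof of Theorem \ref{th2}]
Define $N:X\to X$ by
\[
N(q)=\min\{\varsigma_1(1+q),\ \varsigma_2(1+q)\}.
\]
Then $|N(q_1)-N(q_2)|\le M|q_1-q_2|$ pointwise. By \eqref{bound}, the map $q\mapsto G^*N(q)$ is a contraction for $\|\cdot\|_{-\lambda}$. Let $\bar q$ be its fixed point, and set
\[
\bar u=\begin{cases}\varsigma_1&\text{where }\bar q>-1,\\ \varsigma_2&\text{where }\bar q\le-1.\end{cases}
\]
Then $\bar u\in U$, and
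\begin{equation}\label{min}
\bar u(1+\bar q)=N(\bar q)\le u(1+\bar q)\qquad\text{for all } u\in U.
\end{equation}
In particular $\bar q=G^*\big(\bar u(1+\bar q)\big)$, so Lemma \ref{increment} yields
\begin{equation}\label{gap}
\Psi(u)-\Psi(\bar u)=\int_Q(u-\bar u)(1+\bar q)\,p^u\ge0\qquad\text{for all } u\in U.
\end{equation}
Thus $\bar u$ is optimal. It does not depend on $p_0$, because neither $G$ nor $N$ does.
\end{proof}

\section{Necessary optimality conditions}
\noindent
We first check that the equation for $q$ in Lemma \ref{increment} is the adjoint system.

\begin{lemma}\label{dual}
For any $u^*\in U$, system \eqref{adjoint} is equivalent to $q=G^*\big(u^*(1+q)\big)$ and has exactly one solution.
\end{lemma}

\begin{proof}
Since $\mathcal K$ and $E$ are self-adjoint, Fubini's theorem gives $(B^*b)(a,t)=\beta(a)\mathcal Kb(t)$ and
\[
(V^*F)(a,t)=\int_0^{\min(a_\dagger-a,\,T-t)}E(a+s,a)F(a+s,t+s)\,ds,
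\]
and shows that $W^*F$ is the value of this integral at $a=0$. By the backward Duhamel formula, $V^*F$ is the unique solution of $Dq+\delta\Delta q-\mu q=-F$ that vanishes at $a=a_\dagger$ and at $t=T$. Hence $q$ solves \eqref{adjoint} if and only if, for some $F\in X$,
\[
q=V^*F,\qquad F=B^*W^*F+u^*(1+q).
\]
As $V^*(I-B^*W^*)^{-1}=G^*$, eliminating $F$ gives the stated equation. Its right side is a contraction in $q$ by \eqref{bound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Lemma \ref{dual} gives the existence and uniqueness of $q$. Note also that, for $u,v\in U$, uniqueness in \eqref{fixed} gives
\begin{equation}\label{same}
(u-v)p^u=0\quad\Longrightarrow\quad p^v=p^u\ \text{ and }\ \Psi(v)=\Psi(u).
\end{equation}

(a) Let $u\in U$ equal the right side of \eqref{rule} where $q\ne-1$, and equal $u^*$ where $q=-1$. Then $(u-u^*)(1+q)<0$ wherever $u\ne u^*$. By optimality and \eqref{identity},
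\[
0\le\Psi(u)-\Psi(u^*)=\int_Q(u-u^*)(1+q)\,p^u .
\]
Since $p^u\ge0$, this forces $(u-u^*)p^u=0$. By \eqref{same} we have $p^u=p^*$, so $u=u^*$ almost everywhere on $\{p^*>0\}$.

(b) Let $v$ equal $u^*$ on $\{p^*>0\}$ and $\bar u$ elsewhere. By \eqref{same}, $v$ has the same state and cost as $u^*$. For $u=u^*$, the integral in \eqref{gap} is zero, and its integrand is nonnegative by \eqref{min}. Hence
\[
v(1+\bar q)=\bar u(1+\bar q)\quad\text{a.e. in } Q.
\]
It follows that $\bar q=G^*\big(v(1+\bar q)\big)$, so $\bar q$ is the adjoint state of $v$ by Lemma \ref{dual}. It also follows that $v=\bar u$ where $\bar q\ne-1$, which is \eqref{rule} for the pair $(v,\bar q)$.
\end{proof}

\section*{Appendix}
\noindent
The classical formulas below were applied with $m(s)=\mu(a_0+s)$. By Fubini's theorem, a function in $X$ is square integrable on almost every characteristic.

\begin{lemmaA}[Duhamel]
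Let $0\le m\in L^1_{loc}([0,\alpha))$, $f\in L^2(0,\alpha;H)$ and $y_0\in H$. Put $S(s,r)=e^{-\int_r^sm}e^{(s-r)\delta\Delta}$. Each of the problems
\[
y'-\delta\Delta y+my=f,\quad y(0)=y_0,\qquad\qquad
-z'-\delta\Delta z+mz=f,\quad z(\alpha)=0
\]
has exactly one distributional solution in $C([0,\alpha];H)$, namely
\[
y(s)=S(s,0)y_0+\int_0^sS(s,r)f(r)\,dr,\qquad z(s)=\int_s^\alpha S(r,s)f(r)\,dr.
\]
Both solutions lie in $L^2(0,\alpha;H^1(\mathbb T))\cap L^2_{loc}((0,\alpha);H^2(\mathbb T))$.
\end{lemmaA}

\begin{proof}
The formulas define continuous functions by dominated convergence. In the trigonometric basis of $H$, the operator $-\delta\Delta$ is diagonal with eigenvalues $\kappa_j\ge0$, and the equations are equivalent to
\[
y_j'+(\kappa_j+m)y_j=f_j,\qquad -z_j'+(\kappa_j+m)z_j=f_j .
\]
An integrating factor shows that the formulas give their only solutions with the prescribed data. For $z_j$, integrate over $(s,s')$ and let $s'\uparrow\alpha$; the boundary term is bounded by $|z_j(s')|$, which tends to $0$.

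For $\kappa_j>0$, Young's convolution inequality bounds the $L^2(0,\alpha)$ norm of the $j$th coefficient of either integral by $\|f_j\|_{L^2}/\kappa_j$. Both integrals thus lie in $L^2(0,\alpha;H^2(\mathbb T))$. The term $S(s,0)y_0$ has the stated regularity because $\int_0^\alpha\kappa_je^{-2\kappa_js}ds\le\frac12$ and $\kappa_je^{-\kappa_js}\le1/s$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAL} Ainseba B, Ani\c{t}a S, Langlais M. Optimal control for a nonlinear age-structured population dynamics model. Electronic Journal of Differential Equations, 2003, No.~28: 1--9.

\bibitem{AACM} Ani\c{t}a L-I, Ani\c{t}a S, Capasso V, Mo\c{s}neagu A-M. Some regional control problems for population dynamics. arXiv:1705.02824, 2017.

\bibitem{An} Ani\c{t}a S. Analysis and Control of Age-Dependent Population Dynamics. Kluwer, 2000.

\bibitem{Bi} Bielecki A. Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires. Bulletin de l'Acad\'emie Polonaise des Sciences, Cl.~III, 1956, 4: 261--264.

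\bibitem{BBC} Blanchini F, Bolzern P, Colaneri P, De Nicolao G, Giordano G. Optimal control of compartmental models: the exact solution. Automatica, 2023, 147: 110680.

\bibitem{Br} Brokate M. Pontryagin's principle for control problems in age-dependent population dynamics. Journal of Mathematical Biology, 1985, 23: 75--101.

\bibitem{CPSA} Chertovskih R, Pogodaev N, Staritsyn M, Aguiar A P. Exact cost-increment formula for optimal control of semilinear evolution equations. arXiv:2603.16383, 2026.

\bibitem{GM} Gurtin M E, Murphy L F. On the optimal harvesting of age-structured populations: some simple models. Mathematical Biosciences, 1981, 55: 115--136.

\bibitem{Ho} Howard R A. Dynamic Programming and Markov Processes. MIT Press, 1960.

\bibitem{LFA} Li L L, Ferreira C P, Ainseba B. Optimal control of an age-structured problem modelling mosquito plasticity. arXiv:1804.09436, 2018.

\bibitem{LB} Li Y, Bertsekas D. Semilinear dynamic programming: analysis, algorithms, and certainty equivalence properties. arXiv:2501.04668, 2025.

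\bibitem{PS} Pogodaev N, Staritsyn M. Super-duality and necessary optimality conditions of order ``infinity'' in optimal control theory. arXiv:2502.01274, 2025.

\bibitem{Ra} Rantzer A. Explicit solution to Bellman equation for positive systems with linear cost. Proceedings of the 61st IEEE Conference on Decision and Control, 2022.

\bibitem{YWL} Yu J, Wang L S, Liang Y. Bilinear control of age--space structured populations. arXiv:2607.01347, 2026.

\end{thebibliography}

\end{document}
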